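# Exact logarithmic factors for a penalized Gaussian mixture estimator, and a lower bound for equal-variance EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis-Rabusseau and Michel proved that a penalized Gaussian mixture estimator has squared Hellinger risk $O\big((\ln n)^{t\beta/(2\beta+1)}n^{-2\beta/(2\beta+1)}\big)$, with $t=5$, over univariate densities with a locally $\beta$-Hölder logarithm and a Gaussian envelope. They suspected that the logarithm could be removed from their penalty. For classes defined by large enough constants, we determine how far this bound can be improved on their collection of models. The exact exponent is $t=4$ for their penalty, $t=2$ for a linear penalty, and $t=1$ for the best penalty. No rule for selecting among their maximum likelihood estimators goes below $t=1$, so none is minimax. The same lower bound holds simultaneously for all fixed points of the EM algorithm with free weights and a common variance, whatever the variance and the number of components.

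## 1 Introduction

Model-based clustering usually starts by fitting Gaussian mixtures by maximum likelihood and choosing the number of components with a penalized criterion. The resulting density estimator is known to be nearly minimax for smooth densities, with an extra power of $\ln n$ in its risk bound. This factor could come from the proof, from the penalty, or from likelihood fitting itself. We show that, for the procedure of Maugis-Rabusseau and Michel (2013), hereafter MM, all three contribute, and we compute each contribution.

We begin with their setting. Let $X_1,\dots,X_n$ be independent real random variables with density $f$. Write $P$ for their law and $P_n$ for the empirical measure. Let $\psi(x)=\pi^{-1/2}e^{-x^2}$ and $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$. Fix a maximal regularity $\bar\beta>0$ and set
$$\sigma_m=a\,m^{-1}(\ln m)^{3/2},\qquad \bar\mu_m=b\,|\ln\sigma_m|^{1/2}.$$
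The model with $m$ components is
$$\mathcal S_m=\Big\{\sum_{u=1}^m p_u\psi_{\tau_u}(\cdot-\mu_u):\ |\mu_u|\le\bar\mu_m,\ \sigma_m\le\tau_u\le\bar\sigma,\ p_u\ge0,\ \sum_u p_u=1\Big\}.$$
We allow any constants $a>0$, $b\ge\sqrt{8(\bar\beta+1)}$ and $\bar\sigma\ge\max_m\sigma_m$; this includes the choice made in MM. Let $\hat s_m$ be a maximum likelihood estimator (MLE) on $\mathcal S_m$, and let $\hat m$ minimize
$$-P_n\ln\hat s_m+\operatorname{pen}(m),\qquad m\in\{2,\dots,n\}.$$
The loss is $d_H^2(f,g)=\frac12\|\sqrt f-\sqrt g\|_2^2$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

MM use the penalty of Maugis and Michel (2011),
$$\operatorname{pen}(m)=\kappa\,\frac{3m-1}{n}\Big\{1+2\mathcal A_m^2+\ln_+\frac{n}{(3m-1)\mathcal A_m^2}\Big\},\qquad \mathcal A_m^2\asymp\ln m. \tag{1}$$
It is of order $m\ln n/n$, uniformly in $m\le n$. On the classes recalled in Section 2.1, they bound the maximal risk of $\hat s_{\hat m}$ by a multiple of
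$$(\ln n)^{t\beta/(2\beta+1)}\,n^{-2\beta/(2\beta+1)} \tag{2}$$
with $t=5$, and they prove a minimax lower bound with $t=0$. They attribute the gap to the logarithm in (1), which they suspect to be unnecessary. When the constants of the class are large enough, we obtain the following exponents.

| Choice of $\hat m$ | Exponent $t$ in (2) |
|---|---|
| penalty (1), or BIC | exactly $4$ |
| any fixed positive multiple of $m/n$, or AIC | exactly $2$ |
| a large fixed multiple of $m/(n\sqrt{\ln n})$ | exactly $1$ |
| any rule, even one that knows $f$ | at least $1$ |

The logarithm can therefore be removed from the penalty, but no penalty removes it from the risk. The obstruction also holds outside the models $\mathcal S_m$. The last line of the table applies to every equal-variance mixture that solves the likelihood equations for its weights, including every local maximum and saddle point.

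Upper bounds with logarithmic factors for Gaussian mixtures at smooth densities are also given, for Bayesian procedures, by Ghosal and van der Vaart (2007), Kruijer et al. (2010) and Shen et al. (2013). Sharp factors are known when the true density is itself a location mixture with a fixed, known variance. In that setting Chen and Wu (2026) and Wang and Li (2026) obtain optimal Hellinger rates through local entropy bounds, and the latter prove that the nonparametric MLE is minimax for sub-Gaussian mixing laws. Polyanskiy and Wu (2020) bound the number of its atoms by applying complex analysis to the likelihood equations. On the negative side, Nguyen and Nguyen (2025) show that order-consistent criteria such as BIC are not minimax in a parametric mixture example. We know of no earlier lower bound over smoothness classes that separates all selection rules, or all EM fixed points, from the minimax rate.

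Our upper bounds need a sharper approximation theorem. Mixtures of scale $\sigma$ turn out to resolve details of size $\sigma/\sqrt{|\ln\sigma|}$, rather than $\sigma$. A similar frequency cutoff appears in Kim (2014). We use band-limited deconvolution, as do Naulet and Rousseau (2017), followed by the Carathéodory argument of Ghosal and van der Vaart (2001). The number of atoms in this last step has the order found by Zhang (2009) and shown to be optimal by Ma et al. (2024).

Section 2 states the results. The approximation theorem, the lower bound and the exact rates are proved in Sections 3, 4 and 5. Auxiliary results are in the appendices.

## 2 Main results

### 2.1 The density classes $\mathcal H(\beta,\mathcal P)$

Let $0<\beta\le\bar\beta$ and let $r$ be the largest integer strictly below $\beta$. Let $\mathcal P=\{\gamma,l^+,L,\varepsilon,C^+,\alpha,\xi,M\}$, where $L$ is a polynomial and the other entries are positive numbers. The class $\mathcal H=\mathcal H(\beta,\mathcal P)$ of MM consists of the positive densities $f$ with the following properties.

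1. **Smoothness.** $|(\ln f)^{(r)}(x)-(\ln f)^{(r)}(y)|\le r!\,L(x)|x-y|^{\beta-r}$ for $|x-y|\le\gamma$, and $|(\ln f)^{(j)}(0)|\le l^+$ for $0\le j\le r$.
2. **Moments.** $\int|(\ln f)^{(j)}|^{(2\beta+\varepsilon)/j}f\le C^+$ for $1\le j\le r$, and $\int|L|^{2+\varepsilon/\beta}f\le C^+$.
3. **Tail.** $f\le M\psi$.
4. **Monotonicity.** $f$ is nondecreasing on $(-\infty,-\alpha)$, nonincreasing on $(\alpha,\infty)$, and at least $\xi$ on $[-\alpha,\alpha]$.

A lower bound requires the class not to be too small. We call $\mathcal P$ *rich* if $\inf L>0$ and $\psi$ satisfies each of the numerical bounds above with a factor $2$ to spare. Any $\mathcal P$ can be made rich, for all $\beta$ in a compact subset of $(0,\infty)$, by increasing $l^+$, $L$, $M$ and then $C^+$, and decreasing $\xi$.

The following benchmark is a standard consequence of entropy bounds (Appendix B).

**Proposition 1.** *For every $\beta$ and $\mathcal P$, $\ \inf_{\tilde s}\sup_{f\in\mathcal H}\mathbb E\,d_H^2(f,\tilde s)\le Cn^{-2\beta/(2\beta+1)}$, where the infimum is over all estimators.*

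Throughout, $c$ and $C$ are positive constants that may depend on $\beta$, $\mathcal P$, the constants of the models and the exponent $\eta$ introduced below. All statements are for $n$ large enough or $\sigma$ small enough.

### 2.2 Approximation result

Let $\mathcal G_\sigma$ be the set of densities $G*\psi_\sigma$, where $G$ is a probability measure on $\mathbb R$. This set grows as $\sigma$ decreases, and it contains every mixture whose scales are at least $\sigma$. In particular $\mathcal S_m\subset\mathcal G_{\sigma_m}$.

**Theorem 1.** *(i) For each $f\in\mathcal H$ there is a mixture $\wp$ with common scale $\sigma$, at most $C\sigma^{-1}|\ln\sigma|$ components and means bounded by $\sqrt{8(\beta+1)|\ln\sigma|}$, such that*
$$\mathrm{KL}(f,\wp)\le C\big(\sigma^2/|\ln\sigma|\big)^\beta .$$
*(ii) If $\mathcal P$ is rich, there is $f\in\mathcal H$ such that $\inf_{g\in\mathcal G_\sigma}d_H^2(f,g)\ge c\,(\sigma^2/|\ln\sigma|)^\beta$.*

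Since $\mathrm{KL}\ge2d_H^2$, the two bounds match. The corresponding bound in MM is $C\sigma^{2\beta}$, with $C\sigma^{-1}|\ln\sigma|^{3/2}$ components.

### 2.3 Lower bound

For $g=G*\psi_\sigma$, consider the gradient function of Lindsay (1983),
$$\Gamma(\mu)=\frac1n\sum_{i=1}^n\frac{\psi_\sigma(X_i-\mu)}{g(X_i)} .$$
An EM update of the weights replaces $G(d\mu)$ by $\Gamma(\mu)G(d\mu)$. Borrowing a term from Laird (1978), we call $g$ *self-consistent at scale $\sigma$* if
$$\int|\Gamma-1|\,dG\le 1/n. \tag{3}$$
Every fixed point of EM with free weights and common scale $\sigma$ has this property. No condition is placed on the number of components or on how the means and $\sigma$ were chosen.

**Theorem 2.** *Let $\mathcal P$ be rich. There are densities $f_n\in\mathcal H$ such that, with probability tending to one under $f_n$, the inequality*
$$d_H^2(f_n,g)\ \ge\ c\,(\ln n)^{\beta/(2\beta+1)}\,n^{-2\beta/(2\beta+1)}$$
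*holds simultaneously for*

*(i) all mixtures $g$ that are self-consistent at some scale $\sigma>0$;*

*(ii) all maximum likelihood estimators $g=\hat s_m$, $2\le m\le n$.*

*If $\beta$ is not an integer, $f_n$ can be chosen independent of $n$.*

The main step is the following bound, which holds even when the true density is Gaussian.

**Proposition 2.** *Fix $0<\eta\le1/10$. Let $f\le2\psi$ be a density equal to $\psi$ on $[1,\infty)$. With probability tending to one, uniformly in $f$, every $g$ that is self-consistent at a scale $\sigma\le n^{-\eta}$ satisfies*
$$d_H^2(f,g)\ge c\min\Big\{\frac{\ln n}{n\sigma},\ n^{-3\eta}\Big\}.$$

*Sketch of the proofs.* Wherever $g$ is close to $f$, condition (3) forces it to reproduce the sampling noise at frequencies of order $\sqrt{\ln n}/\sigma$. This happens throughout a part of the tail of length $\asymp\sqrt{\ln n}$, and each reproduced coefficient costs about $1/n$. Balancing the total cost $\ln n/(n\sigma)$ against the bias in Theorem 1(ii) gives Theorem 2.

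**Remark 1.** The mixture form of the estimator is not responsible for the loss. By Theorem 1(i), projecting the estimator of Proposition 1 onto $\mathcal S_n$ in Hellinger distance gives a mixture with risk $O(n^{-2\beta/(2\beta+1)})$.

### 2.4 Adaptive density estimation

**Theorem 3.** *There is a constant $\kappa_0$, depending only on $a$ and $\bar\beta$, with the following property. Suppose that, for some constant $C_1$ and all $2\le m\le n$,*
$$w_n\frac mn\le\operatorname{pen}(m)\le C_1w_n\frac mn,\qquad \frac{\kappa_0}{\sqrt{\ln n}}\le w_n\le(\ln n)^{C_1}.$$
*Then, for every $0<\beta\le\bar\beta$ and every rich $\mathcal P$,*
$$\sup_{f\in\mathcal H(\beta,\mathcal P)}\mathbb E\,d_H^2(f,\hat s_{\hat m})\asymp\Big(\frac{w_n\ln n}{n}\Big)^{2\beta/(2\beta+1)}.$$
*The upper bound holds for every $\mathcal P$. The implied constants may depend on $C_1$.*

Taking $w_n$ of order $\ln n$, $1$ and $1/\sqrt{\ln n}$ gives the first three lines of the table. The last of these penalties has minimal order, in the sense of Birgé and Massart (2007): below it, every polynomial rate is lost.

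**Theorem 4.** *Suppose that $0\le\operatorname{pen}(m)\le w_nm/n$ with $w_n\sqrt{\ln n}\to0$, and that the true density is $\psi$. Then, for every $\epsilon>0$, the probability that $d_H^2(\psi,\hat s_{\hat m})\ge n^{-\epsilon}$ tends to one.*

## 3 Proof of the approximation result

We write $\hat u(t)=\int e^{-itx}u(x)\,dx$, so that $|\hat g(t)|\le e^{-\sigma^2t^2/4}$ for $g\in\mathcal G_\sigma$. Fix a real even function $K$ such that $\hat K$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_\Lambda=\Lambda K(\Lambda\,\cdot)$. The kernel $K$ has integral one and vanishing moments of every positive order. It is entire, and for all $j$,
$$|K(z)|\le C_j\,e^{2|\Im z|}(1+|z|)^{-j}. \tag{4}$$

In this section a quantity is *negligible* if it is uniformly $O(\sigma^j)$ for every $j$. We set
$$T=|\ln\sigma|,\qquad\beta_1=\beta\wedge1,\qquad R=\sqrt{8(\beta+1)T},\qquad\Lambda=\frac{\sqrt{\beta_1T}}{2\sigma}.$$
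The function $B$, of polynomial growth, is given by Lemma 7.

### 3.1 Approximation by a continuous mixture

**Lemma 1.** *For $f\in\mathcal H$ there is a probability measure $G$ on $[-R,R]$ with $\|G*\psi_\sigma-K_\Lambda*f\|_\infty\le C\sigma^{8\beta+6}$. Moreover $\int_{|x|>R}|K_\Lambda*f|\le\sigma^{8\beta+7}$, and*
$$|K_\Lambda*f-f|\le CBf\Lambda^{-\beta}+\sigma^{8\beta+6}\quad\text{on }[-R,R].$$

*Proof.* Define $Q$ by $\hat Q(t)=\hat K(t/\Lambda)e^{\sigma^2t^2/4}$. Then $Q*\psi_\sigma=K_\Lambda$ and $\int Q=1$. The exponential is at most $\sigma^{-\beta_1/4}$ on $[-2\Lambda,2\Lambda]$, so integration by parts gives
$$|Q(y)|\le C_jT^j\sigma^{-\beta_1/4}\Lambda(1+\Lambda|y|)^{-j}.$$
Thus $\|Q\|_1\le CT^2\sigma^{-\beta_1/4}$, and $\int_{|y|>\sqrt\sigma}|Q|$ is negligible.

Let $F=Q*f$. For $|x|\le R$ and $|y|\le\sqrt\sigma$, Lemma 7 gives $|f(x+y)/f(x)-1|\le CB(R)\sigma^{\beta_1/2}$. Hence $|F-f|\le f/2$ on $[-R,R]$, up to a negligible term. The negative part of $F$ is therefore negligible there. Again up to a negligible term,
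$$\int_{|x|>R}|F|\le\|Q\|_1Me^{-(R-1)^2}=o(\sigma^{8\beta+7}).$$
The same estimate applies to $K_\Lambda*f$. It follows that $F_0=F_+\mathbf 1_{[-R,R]}$ satisfies $\|F_0-F\|_1\le\sigma^{8\beta+7}$. We take for $G$ the law with density $F_0/\int F_0$.

For the last claim, subtract from $f(x+y)$ its Taylor polynomial of degree $r$ at $x$. By Lemma 7, the remainder is at most $CB(x)f(x)|y|^\beta$ for $|y|\le\sqrt\sigma$, and at most $C(1+|y|)^r$ for all $y$. Integrating against $K_\Lambda$ gives the bound. ∎

### 3.2 Oscillating densities

Fix an even smooth function $\chi\not\equiv0$ with $0\le\chi\le1$, supported in $\{|x|\le\alpha\wedge1\}$. For $\omega\ge1$ define
$$f_{[\omega]}(x)=\psi(x)\big(1+a_0\,\omega^{-\beta}\chi(x)\sin\omega x\big),\qquad f_*(x)=\psi(x)\Big(1+a_0\chi(x)\sum_{j\ge1}2^{-j\beta}\sin2^jx\Big).$$

**Lemma 2.** *Let $\mathcal P$ be rich and let $a_0>0$ be small enough. Then $f_{[\omega]}\in\mathcal H$ and $f_{[\omega]}\le2\psi$ for all $\omega\ge1$. For large $\omega$,*
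$$\sigma^2\omega^2\ge4(\beta+1)\ln\omega\quad\Longrightarrow\quad\inf_{g\in\mathcal G_\sigma}d_H^2(f_{[\omega]},g)\ge c\,\omega^{-2\beta}.$$
*If $\beta$ is not an integer and $\omega$ is a power of two, the same statements hold with $f_*$ in place of $f_{[\omega]}$.*

*Proof.* The perturbations are odd, so the integrals equal one. The functions $\omega^{-\beta}\chi(x)\sin\omega x$ are bounded in $\beta$-Hölder norm. The lacunary series is also $\beta$-Hölder when $\beta$ is not an integer. Hence $\ln(f_{[\omega]}/\psi)$, and in that case $\ln(f_*/\psi)$, has Hölder norm $O(a_0)$ and vanishes outside $[-\alpha,\alpha]$. Membership in $\mathcal H$ follows from richness.

We have $\int f_{[\omega]}(x)\sin(\omega x)\,dx\sim\frac12a_0\omega^{-\beta}\int\psi\chi$. The same holds for $f_*$ when $\omega$ is a power of two, because the other terms involve the rapidly decreasing function $\widehat{\psi\chi}$ at frequencies of modulus at least $\omega/2$. On the other hand, $|\hat g(\omega)|\le\omega^{-\beta-1}$. So the $L^1$ distance is at least $c\omega^{-\beta}$, and it is at most $2\sqrt2$ times the Hellinger distance. ∎

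### 3.3 Proof of Theorem 1

Part (ii) is Lemma 2 with $\omega=\sqrt{8(\beta+1)T}/\sigma$.

For (i), apply Lemma 9 to the mixture of Lemma 1. This gives a mixture $g$ with scale $\sigma$, means in $[-R,R]$ and at most $CT/\sigma$ components, within $\sigma^{8\beta+6}$ of $G*\psi_\sigma$ on $[-R,R]$. Put
$$\wp=(1-\sigma^{8\beta+7})g+\sigma^{8\beta+7}\psi_\sigma .$$
Then $|\wp-K_\Lambda*f|\le C\sigma^{8\beta+6}$ on $[-R,R]$. Both functions have integral one, so $\int_{|x|>R}\wp\le CR\sigma^{8\beta+6}$.

Write $\mathrm{KL}(f,\wp)=\int\{f\ln(f/\wp)-f+\wp\}$ and let $E=\{f\ge\sigma^{4\beta+5}\}$, a subset of $[-R,R]$.

On $E$, Lemma 1 gives $|\wp/f-1|\le CB\Lambda^{-\beta}\le1/2$. The contribution of $E$ is at most
$$\int_E\frac{(f-\wp)^2}{\wp}\le C\Lambda^{-2\beta}\int B^2f\le C\Lambda^{-2\beta}.$$

On $E^c$ we have $f\le\sigma^{2\beta+5/2}\sqrt{M\psi}$ and $\ln(f/\wp)\le CT+x^2/\sigma^2$. Also $\int_{E^c}\wp\le2\int_{E^c}f+CR\sigma^{8\beta+6}$. The contribution of $E^c$ is thus $O(\sigma^{2\beta+1/2})=o(\Lambda^{-2\beta})$. ∎

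## 4 Proof of the lower bound

From now on $\ell=\ln n$, and *negligible* means uniformly $O(n^{-j})$ for every $j$.

### 4.1 Proof of Proposition 2

Put $\nu=\eta/100$ and $R=\sqrt{\nu\ell}$, so that $f\ge n^{-2\nu}$ on $[1,R+1]$. Let $\varphi$ be the Meyer wavelet (Meyer, 1992). It is a real function with integral zero and orthonormal integer translates, and $\hat\varphi$ is smooth and supported in $[-9,9]$.

For a power of two $\Lambda\in[n^\eta,n^{1-\eta/2}]$, define
$$x_k=k/\Lambda,\qquad\varphi_k(x)=\sqrt\Lambda\,\varphi(\Lambda x-k),\qquad Z_k=\frac{\sqrt n\,(P_n-P)\varphi_k}{\sqrt{f(x_k)}} .$$
The index $k$ ranges over the $N\asymp\Lambda\sqrt\ell$ integers with $2\le x_k\le R$. Let
$$W=n^\nu/\Lambda,\qquad I_k(j)=[x_k-jW,\,x_k+jW].$$
Outside $I_k(1)$, the function $\varphi_k$ is negligible in both $L^1$ and $L^\infty$.

**Lemma 3.** *With probability tending to one, the following hold for all such $\Lambda$:*

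*(a) $|(P_n-P)(J)|\le\ell\sqrt{W/n}$ for every interval $J\subset[1,R+1]$ of length at most $8W$;*

*(b) $\max_k|Z_k|\le\ell$;*

*(c) $\sum_kZ_k^2\ge N/2$.*

*Proof.* Since $nW\ge n^{\eta/2}$, Bernstein's inequality gives half the bound in (a), for a given interval of length at most $9W$, with failure probability $2e^{-c\ell^2}$. Take a union bound over endpoints in $n^{-1}\mathbb Z$ and sandwich the other intervals.

Let $Y_k=(\varphi_k(X_1)-P\varphi_k)/\sqrt{f(x_k)}$. Then $|Y_k|\le n^{1/2-\eta/5}$. We also have
$$\big\|\varphi_k\sqrt{f/f(x_k)}-\varphi_k\big\|_2\le Cn^\nu W,\qquad |P\varphi_k|\le C\Lambda^{-1/2}.$$
Therefore $\mathbb EY_jY_k=\mathbf 1_{j=k}+O(n^{-\nu})$. Bernstein's inequality and a union bound give (b). Finally,
$$\operatorname{Cov}(Z_j^2,Z_k^2)=\frac1n\operatorname{Cov}(Y_j^2,Y_k^2)+2\,\frac{n-1}n(\mathbb EY_jY_k)^2 .$$
So $N^{-1}\sum Z_k^2$ has mean $1+o(1)$ and variance $O(n^{-\nu})$. There are $O(\ell)$ values of $\Lambda$, and Chebyshev's inequality gives (c). ∎

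We work on this event for the rest of the subsection, and the remaining argument is deterministic. Given $\sigma\le n^{-\eta}$, choose the power of two $\Lambda$ as follows.

- **Case A:** if $\sigma\ge n^{-1+\eta}$, take $\nu\sqrt\ell/20<\sigma\Lambda\le\nu\sqrt\ell/10$.
- **Case B:** if $\sigma<n^{-1+\eta}$, take $\frac12n^{1-3\eta}<\Lambda\le n^{1-3\eta}$.

Define $q_k$ by $\hat q_k(t)=\hat\varphi_k(t)e^{\sigma^2t^2/4}$, so that $\psi_\sigma*q_k=\varphi_k$. In both cases the exponential is at most $n^{\nu^2}$ on the support of $\hat\varphi_k$. Integration by parts gives
$$|q_k(x)|\le C_j\,n^\nu\sqrt\Lambda\,(1+|\Lambda x-k|)^{-j}. \tag{5}$$
We shall also use the following bound, valid for a signed measure $\lambda$ and a $C^1$ function $u$ on a compact interval $I$:
$$\Big|\int_Iu\,d\lambda\Big|\le\Big(\sup_I|u|+\int_I|u'|\Big)\sup_{J\subset I\text{ interval}}|\lambda(J)|. \tag{6}$$

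The next lemma says that a self-consistent mixture reproduces the noise wherever it is accurate.

**Lemma 4.** *Let $g=G*\psi_\sigma$ satisfy (3), and put $v=\sqrt g-\sqrt f$. If*
$$\int_{I_k(4)}v^2\le n^{2\nu-1}, \tag{7}$$
*then $2\sqrt n\int\varphi_kv=Z_k+o(1)$, uniformly in $\sigma$, $g$ and $k$.*

*Proof.* Write $I(j)=I_k(j)$, and let $P_g$ be the law with density $g$. The identity $g-f=2\sqrt f\,v+v^2$, together with (7) and Lemma 3(a), gives
$$\int_{I(4)}|g-f|+\sup_{J\subset I(4)\text{ interval}}|(P_n-P_g)(J)|\le Cn^\nu\sqrt{W/n}. \tag{8}$$
Introduce the posterior law of the mean and the posterior expectation of $q_k$:
$$\pi_x(d\mu)=\frac{\psi_\sigma(x-\mu)\,G(d\mu)}{g(x)},\qquad\tilde\varphi(x)=\int q_k\,d\pi_x .$$
Then $P_n\tilde\varphi=\int q_k\Gamma\,dG$ and $P_g\tilde\varphi=\int q_k\,dG$. By (3) and (5),
$$|(P_n-P_g)\tilde\varphi|\le\|q_k\|_\infty/n\le n^{-1/2-\eta/5}. \tag{9}$$
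We show that $\tilde\varphi$ can be replaced by $\varphi_k$ in this bound.

**Step 1: localization.** Let $h=\ell\max(\sigma,n^{-1+\eta})$, which is $o(W)$ in both cases. Let $J\subset I(4)$ be an interval of length $h$, and let $J'$ be its middle third. By (7),
$$P_g(J')^{1/2}\ge(n^{-2\nu}h/3)^{1/2}-n^{\nu-1/2}\ge(2/n)^{1/2}.$$
Since $P_g(J')\le G(J)+e^{-\ell^2/9}$, it follows that $G(J)\ge1/n$.

Suppose now that $[y,y+h]\subset I(4)$ and $x\le y$. For $\mu'\in[y,y+h]$ and $\mu\ge y+2h$ we have $(\mu-x)^2\ge(\mu'-x)^2+h^2$. Hence
$$\pi_x([y+2h,\infty))\le ne^{-\ell^2}.$$
The mirror-image bound holds as well.

There are two consequences. First, for $x\in I(2)$, the law $\pi_x$ gives negligible mass to $\{|\mu-x|\ge2h\}$. Second, for $x\notin I(2)$, it gives negligible mass to $I(1)$, so $\tilde\varphi(x)$ is negligible by (5). It therefore suffices to bound
$$\mathcal E=\int_{I(2)}(\tilde\varphi-\varphi_k)\,d(P_n-P_g).$$

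**Step 2: Case B.** Here $\sigma\Lambda\le1$, so $\|q_k'\|_\infty\le C\Lambda^{3/2}$. On $I(2)$, both $\tilde\varphi$ and $\varphi_k=\psi_\sigma*q_k$ are within $C\Lambda^{3/2}h$ of $q_k$. By (8), $(P_n+P_g)(I(2))\le CW$. Thus
$$|\mathcal E|\le C\Lambda^{3/2}hW\le C\ell\,n^{-1/2-\eta/2+\nu}.$$

**Step 3: Case A.** We first prove that the entire function $g$ is nearly constant in a complex neighbourhood of the window:
$$|g(z)/f(x_k)-1|\le C\epsilon_n\quad\text{for }\Re z\in I(3),\ |\Im z|\le\nu\sigma\sqrt\ell, \tag{10}$$
where $\epsilon_n=n^{12\nu-\eta/2}$.

Let $\Lambda'=4\sqrt\ell/\sigma$, which is of the order of $\Lambda$. For such $z$ and $|t|\ge\Lambda'$, we have $|\hat g(t)e^{itz}|\le e^{-\sigma^2t^2/8}$. Fourier inversion therefore gives
$$g(z)-f(x_k)=\int K_{\Lambda'}(z-y)\,\{g(y)-f(x_k)\}\,dy+O(1/n).$$
By (4), the kernel is bounded by $Cn^{8\nu}\Lambda$. The contribution of $y\notin I(4)$ is negligible, by (4) and $g\le n$. Since $nW\ge n\sigma\ge n^\eta$, inequality (8) and the Lipschitz continuity of $\psi$ give
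$$\int_{I(4)}|g-f(x_k)|\le CWn^{\nu-\eta/2}.$$
Hence $|g(z)-f(x_k)|\le Cn^{10\nu-\eta/2}$, which proves (10).

Completing the square yields a Fourier form of Tweedie's formula (see Efron, 2011):
$$\int e^{it\mu}\,\pi_x(d\mu)=e^{itx-\sigma^2t^2/4}\,\frac{g(x+i\sigma^2t/2)}{g(x)} .$$
With $\Delta_t(z)=g(z+i\sigma^2t/2)/g(z)-1$, we obtain
$$\tilde\varphi(x)-\varphi_k(x)=\frac1{2\pi}\int_{|t|\le9\Lambda}\hat\varphi_k(t)\,e^{itx}\,\Delta_t(x)\,dt .$$
In this integral $\sigma^2|t|/2\le0.45\,\nu\sigma\sqrt\ell$. By (10), $\Delta_t$ is holomorphic and bounded by $C\epsilon_n$ within distance $\sigma$ of $I(2)$. Cauchy's estimate gives $|\Delta_t'|\le C\epsilon_n/\sigma\le C\epsilon_n\Lambda$ on $I(2)$. As $\|\hat\varphi_k\|_1\le C\sqrt\Lambda$, we have on $I(2)$
$$|\tilde\varphi-\varphi_k|\le C\epsilon_n\sqrt\Lambda,\qquad|(\tilde\varphi-\varphi_k)'|\le C\epsilon_n\Lambda^{3/2}.$$
By (6) and (8),
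$$|\mathcal E|\le C\epsilon_n\sqrt\Lambda\,n^\nu\cdot n^\nu\sqrt{W/n}\le Cn^{-1/2-\eta/2+15\nu}.$$

**Step 4: conclusion.** In both cases, (9) and the bound on $\mathcal E$ give
$$\int\varphi_k(g-f)=(P_n-P)\varphi_k+O(n^{-1/2-\eta/5}).$$
On $I(1)$ we have $|\sqrt f-\sqrt{f(x_k)}|\le CW$. Using $g-f=2\sqrt f\,v+v^2$ and (7) again,
$$\int\varphi_k(g-f)=2\sqrt{f(x_k)}\int\varphi_kv+O\big(Wn^{\nu-1/2}+\sqrt\Lambda\,n^{2\nu-1}\big).$$
This error is also $O(n^{-1/2-\eta/5})$. Multiplying by $\sqrt{n/f(x_k)}\le n^{1/2+\nu}$ proves the lemma. ∎

*End of the proof of Proposition 2.* We claim that $\|v\|_2^2\ge N/(20n)$, and we may assume $\|v\|_2^2\le N/n$. Each point lies in at most $9n^\nu$ of the intervals $I_k(4)$, so (7) fails for at most $9Nn^{-\nu}$ indices. Apply Bessel's inequality to the other indices. Lemmas 3 and 4 give
$$4n\|v\|_2^2\ \ge\ \frac12\Big(\frac N2-9Nn^{-\nu}\ell^2\Big)-o(N)\ \ge\ \frac N5 .$$
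Finally, $N\ge c\,\ell/\sigma$ in Case A and $N\ge n^{1-3\eta}$ in Case B. ∎

### 4.2 Self-consistency of the maximum likelihood estimators

Let $\Omega_n=\{\max_i|X_i|\le2\sqrt\ell\}$. If $f\le M\psi$, then $\mathbb P(\Omega_n^c)\le Mn^{-3}$.

**Lemma 5.** *On $\Omega_n$, let $m\le n$ satisfy $\sigma_m\le n^{-1/(2\bar\beta+2)}$. The gradient function of $\hat s_m$ at scale $\sigma_m$ satisfies $\sup_\mu\Gamma(\mu)\le1+4n^{-2}$. In particular $\hat s_m$ is self-consistent at this scale.*

*Proof.* Write $\sigma=\sigma_m$. The hypothesis gives $\bar\mu_m\ge2\sqrt\ell$ and $m\sigma\ge c\,\ell^{3/2}$.

Let $g$ belong to the convex hull of $\mathcal S_m$. So does $\bar g=n^{-1}\sum_i\psi_\sigma(\cdot-X_i)$, and $\bar g(X_i)\ge1/n$. By Lemma 9, the mixture $(1-n^{-5})g+n^{-5}\bar g$ is within $n^{-6}$, on $[-2\sqrt\ell,2\sqrt\ell]$, of a mixture of at most $C\ell/\sigma\le m$ admissible components. This element of $\mathcal S_m$ is at least $(1-n^{-5})g$ at every observation. Hence
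$$\prod_i\frac{g(X_i)}{\hat s_m(X_i)}\le(1-n^{-5})^{-n}\le1+2n^{-4}.$$

Take $g=(1-t)\hat s_m+t\psi_\sigma(\cdot-\mu)$ with $t=n^{-3}$ and $|\mu|\le\bar\mu_m$. Expanding the product shows that it is at least $(1-nt)(1+nt\,\Gamma(\mu))$. Thus $\Gamma(\mu)\le1+4n^{-2}$. The bound extends to all $\mu$, because $\Gamma$ decreases as $\mu$ moves away from the range of the data. Since $\int\Gamma\,dG=1$, we get $\int|\Gamma-1|\,dG\le8n^{-2}$. ∎

### 4.3 Proof of Theorem 2

Let $\omega$ be a power of two within a factor $2$ of $(n/\sqrt\ell)^{1/(2\beta+1)}$. Take $f_n=f_{[\omega]}$, or $f_n=f_*$ if $\beta$ is not an integer. Set
$$\sigma^*=\frac{2\sqrt{(\beta+1)\ln\omega}}{\omega},\qquad\eta=\min\Big\{\frac1{10},\ \frac1{2\bar\beta+2},\ \frac\beta{6\beta+3}\Big\}.$$
Then $\sigma^*\le n^{-1/(2\bar\beta+2)}$.

Let $g$ be one of the mixtures in the theorem, with $\sigma=\sigma_m$ in case (ii). If $\sigma\ge\sigma^*$, Lemma 2 gives $d_H^2(f_n,g)\ge c\,\omega^{-2\beta}$. If $\sigma<\sigma^*$, then $g$ is self-consistent at scale $\sigma$, by assumption or by Lemma 5. Proposition 2 gives
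$$d_H^2(f_n,g)\ge c\min\Big\{\frac{\ell}{n\sigma^*},\ n^{-3\eta}\Big\}\ge c\,\omega^{-2\beta}.$$
These bounds hold on the intersection of $\Omega_n$ with the event of Lemma 3, which does not depend on $g$. ∎

## 5 Proofs of Theorems 3 and 4

### 5.1 An upper bound on the likelihood

**Proposition 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for every $\eta>0$ and $n\ge n_0(\beta,\mathcal P,\eta)$. If $f\in\mathcal H$ and $1/n\le\sigma\le n^{-\eta}$, then with probability at least $1-n^{-2}$,*
$$P_n\ln(g/f)\le-c_0\,d_H^2(f,g)+C_0\frac{\ell}{n\sigma}\qquad\text{for all }g\in\mathcal G_\sigma .$$

*Proof.* The constants $C$ in this proof are absolute. Put $R=2\sqrt\ell$, $I=[-R,R]$ and $\Lambda=7\sqrt\ell/\sigma$. Consider the $N\asymp\ell/\sigma$ points $x_k=k/\Lambda$ of $[-R-1,R+1]$, and let $c_k(g)=K_\Lambda*g(x_k)$. By Lemma 8, every $g\in\mathcal G_\sigma$ satisfies
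$$\Big|g(x)-\sum_kc_k(g)K(\Lambda x-k)\Big|\le n^{-10},\qquad x\in I. \tag{11}$$
By Lemma 7, $f$ changes by at most a factor $2$ over distances $\sqrt\sigma$ in $[-R-2,R+2]$. The decay of $K$ then gives, for $x\in I$,
$$|K_\Lambda|*f(x_k)\le Cf(x_k)+n^{-10},\qquad\sum_k\sqrt{f(x_k)}\,|K(\Lambda x-k)|\le C\sqrt{f(x)}+n^{-10}. \tag{12}$$

**Local entropy.** Let $\mathcal B_\delta=\{g\in\mathcal G_\sigma:\|\sqrt g-\sqrt f\|_2\le\delta\}$, with $n^{-1/2}\le\delta\le2$. For $1/n\le\epsilon\le\delta$, put
$$\zeta=\epsilon/\sqrt R,\qquad s_k=\zeta\big(\sqrt{f(x_k)}+\zeta\big).$$
Partition $\mathcal B_\delta$ into cells according to the integers $j_k=\lfloor(c_k(g)-c_k(f))/s_k\rfloor$.

Let $v=\sqrt g-\sqrt f$ and $t_k=(|K_\Lambda|*v^2(x_k))^{1/2}$, so that $\sum_kt_k^2\le C\Lambda\delta^2$. The Cauchy–Schwarz inequality and (12) give
$$|c_k(g)-c_k(f)|\le Ct_k\big(\sqrt{f(x_k)}+\zeta\big)+t_k^2\le Cs_k(1+t_k^2/\zeta^2).$$
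Hence $\sum_k|j_k|\le S$, where $S=\lceil CN\delta^2/\epsilon^2\rceil$. The number of cells is at most
$$2^N\binom{S+N}{N}\le(C\delta/\epsilon)^{2N}.$$
By (11) and (12), the pointwise infimum $g^-$ and supremum $g^+$ of a cell satisfy $g^+-g^-\le C\zeta(\sqrt f+\zeta)$ on $I$.

**Maximal inequality.** Let $u_g=\frac12\mathbf 1_I\ln\frac{f+g}{2f}$. On $I$,
$$\exp(u_{g^+}-u_{g^-})\le\big(1+(g^+-g^-)/f\big)^{1/2}\le1+C\zeta/\sqrt f .$$
Therefore $P(e^{u_{g^+}-u_{g^-}}-1)^2\le C\epsilon^2$. Since $u_g\ge-\frac12\ln2$, we also have $P(e^{|u_g|}-1)^2\le2\delta^2$ on $\mathcal B_\delta$.

For $x\ge0$ and $j\ge2$, $x^j\le\frac{j!}2(e^x-1)^2$. So Lemma 10 applies to $\{u_g:g\in\mathcal B_\delta\}$ with radius $2\delta$, and $H(\epsilon)\le2N\ln(C\delta/\epsilon)$ for $C/n\le\epsilon\le2\delta$. This class is bounded and equicontinuous on $I$, which gives separability and the finiteness of $H$ at smaller radii. With probability at least $1-e^{-N}$,
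$$\sup_{g\in\mathcal B_\delta}(P_n-P)u_g\le C\big(\delta\sqrt{N/n}+N/n\big).$$
A union bound over the $O(\ell)$ dyadic values of $\delta$ gives, for all $g\in\mathcal G_\sigma$,
$$(P_n-P)u_g\le C\big(d_H(f,g)\sqrt{N/n}+N/n\big).$$

**Conclusion.** From $\ln x\le x-1$ and $|\sqrt{(f+g)/2}-\sqrt f|\ge|v|/4$ we get
$$Pu_g\le-d_H^2(f,g)/16+Mn^{-4}.$$
On $\Omega_n$, concavity of the logarithm gives $P_n\ln(g/f)\le4P_nu_g$. Combining the last three inequalities proves the bound. The total failure probability is at most $C\ell e^{-N}+Mn^{-3}\le n^{-2}$. ∎

### 5.2 Proof of Theorem 3

Set
$$\rho_n=(w_n\ell/n)^{2\beta/(2\beta+1)},\qquad m^*=\lceil\ell\,\rho_n^{-1/(2\beta)}\rceil=n^{1/(2\beta+1)+o(1)}.$$
Then $\operatorname{pen}(m^*)\asymp\rho_n$. Also
$$\sigma_m^2/|\ln\sigma_m|\asymp(\ln m/m)^2,\qquad \sigma_m^{-1}|\ln\sigma_m|=o(m).$$
Theorem 1(i) therefore provides $\wp\in\mathcal S_{m^*}$ with $\mathrm{KL}(f,\wp)\le C\rho_n$.

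Take $\kappa_0=2C_0(2\bar\beta+2)^{3/2}/a$. For $m\ge m^*$ we have $\ln m\ge\ell/(2\bar\beta+2)$, so
$$C_0\frac{\ell}{n\sigma_m}\le\frac12\operatorname{pen}(m).$$
With probability at least $1-1/n$, Proposition 3 holds for all $\sigma_m$ with $m^*\le m\le n$. Since $\hat s_{\hat m}\in\mathcal G_{\sigma_{\hat m\vee m^*}}$, on this event
$$P_n\ln(\hat s_{\hat m}/f)\le-c_0\,d_H^2(f,\hat s_{\hat m})+\tfrac12\operatorname{pen}(\hat m)+\tfrac12\operatorname{pen}(m^*).$$
Let $U=P_n\ln(f/\wp)$. By the definition of $\hat m$, the left side is at least $\operatorname{pen}(\hat m)-\operatorname{pen}(m^*)-U$. Hence
$$c_0\,d_H^2(f,\hat s_{\hat m})+\tfrac12\operatorname{pen}(\hat m)\le\tfrac32\operatorname{pen}(m^*)+U_+ . \tag{13}$$
Since $\mathbb Ee^{-nU}=1$, we have $\mathbb EU_-\le1/n$. Thus $\mathbb EU_+\le\mathrm{KL}(f,\wp)+1/n\le C\rho_n$. Taking expectations in (13), and using $d_H\le1$ on the exceptional event, proves the upper bound.

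For the lower bound, (13) and Markov's inequality give an integer $C_2$ such that $\mathbb P(\hat m\le C_2m^*)\ge1/2$ for every $f\in\mathcal H$. On this event $\hat s_{\hat m}\in\mathcal G_\sigma$ with $\sigma=\sigma_{C_2m^*}$. By Theorem 1(ii), some $f\in\mathcal H$ is at squared distance at least $c(\ell/m^*)^{2\beta}\ge c\rho_n$ from this set. ∎

### 5.3 Proof of Theorem 4

We first show that the term $\ell/(n\sigma)$ in Proposition 3 has the right order.

**Lemma 6.** *Let $f=\psi$, $0<\eta\le1/10$ and $n^{-1+\eta}\le\sigma\le n^{-\eta}$. With probability tending to one, there is $g\in\mathcal G_\sigma$ with $P_n\ln(g/f)\ge c\,\ell/(n\sigma)$.*

*Proof.* Use the notation of Section 4.1, Case A, and work on $\Omega_n$ and the event of Lemma 3. For a small constant $\theta>0$, set
$$d_k=\theta Z_k\sqrt{f(x_k)/n},\qquad F=\psi_{\sqrt{1-\sigma^2}}+\mathbf 1_{[1,R+1]}\sum_kd_kq_k .$$
By (5), the sum is bounded by $n^{-\eta/5}$, while the first term is at least $n^{-2\nu}$ on $[1,R+1]$. So $F\ge0$. Since $\int q_k=0$, the difference $\int F-1$ is negligible. Let $g=\psi_\sigma*F/\int F$.

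On $\Omega_n$ we have $f(X_i)\ge n^{-5}$. Hence, at the observations, $g/f$ differs negligibly from $1+u$, where
$$u=\sum_kd_k\varphi_k\mathbf 1_{I_k(1)}/f,\qquad\|u\|_\infty=o(1).$$

Apply (6) and Lemma 3(a) to $\varphi_k\cdot(f(x_k)/f-1)$ on $I_k(1)$. The supremum and the variation of this function are at most $C\ell W\sqrt\Lambda$. As $\int_{I_k(1)}\varphi_k$ is negligible, we obtain
$$P_nu=\frac\theta n\sum_kZ_k\big(Z_k+o(1)\big).$$

Next put $b_k(x)=\Lambda\,\mathbf 1_{I_k(1)}(x)/(1+(\Lambda x-k)^2)$. The Cauchy–Schwarz inequality gives
$$u^2\le\frac{C\theta^2}n\sum_k\frac{Z_k^2\,b_k}{f(x_k)} .$$
By (6) and Lemma 3(a), $P_nb_k\le Cf(x_k)+C\Lambda\ell\sqrt{W/n}\le Cf(x_k)$.

Using $\ln(1+u)\ge u-u^2$ and Lemma 3(c), we conclude that for small $\theta$,
$$P_n\ln(g/f)\ge\big(\theta-C\theta^2-o(1)\big)\frac1n\sum_kZ_k^2\ge cN/n. \qquad ∎$$

*Proof of Theorem 4.* Fix $0<\eta\le1/10$ with $3\eta<\epsilon$, and let $m_1=\lceil n^{1-\eta}\rceil$. All the following statements hold with probability tending to one.

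Let $g=G*\psi_{\sigma_{m_1}}$ be given by Lemma 6, and let $\Gamma$ be the gradient function of $\hat s_{m_1}$. By Lemma 5,
$$P_n\ln(g/\hat s_{m_1})\le\int\Gamma\,dG-1\le4n^{-2}.$$
The definition of $\hat m$ and the assumption on the penalty then give
$$P_n\ln(\hat s_{\hat m}/\psi)\ge P_n\ln(\hat s_{m_1}/\psi)-\operatorname{pen}(m_1)\ge\frac{c\,m_1}{n\sqrt\ell}.$$
Proposition 3, applied to all $\sigma_m$ with $\sqrt n\le m\le n$, bounds the left side by $C(\hat m\vee\sqrt n)/(n\sqrt\ell)$. So $\hat m\ge cm_1$, and $\sigma_{\hat m}\le C\ell^{3/2}n^{-1+\eta}$. Lemma 5 and Proposition 2 now give $d_H^2(\psi,\hat s_{\hat m})\ge cn^{-3\eta}\ge n^{-\epsilon}$. ∎

## 6 Conclusion

Of the five units in the logarithmic exponent of MM, one comes from their approximation bound and three come from their penalty. The last cannot be removed by any choice among their maximum likelihood estimators. It is also incurred by all equal-variance EM fixed points, because they fit the tails at the resolution needed in the centre.

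These results are asymptotic, and we have not optimized the constants. The lower bound does not cover arbitrary stationary points with unequal variances, nor other collections of unequal-variance models. It would be interesting to know whether it persists when the ratio of the variances is only assumed to be bounded.

## Appendix A. Tools for the approximation result

**Lemma 7.** *There is a function $B(x)=C(1+|x|)^p\ge1$, depending only on $\beta$ and $\mathcal P$, such that for $f\in\mathcal H$, $\theta\in\{1/2,1\}$, $j\le r$ and $|y|\le\gamma\wedge1$,*
$$|\ln f(x+y)-\ln f(x)|\le B(x)|y|^{\beta\wedge1},\qquad|(f^\theta)^{(j)}|\le Bf^\theta,$$
$$|(f^\theta)^{(r)}(x+y)-(f^\theta)^{(r)}(x)|\le B(x)\max\{f(x),f(x+y)\}^\theta\,|y|^{\beta-r}.$$

*Proof.* Sum the smoothness condition along steps of length at most $\gamma$ from $0$ to $x$. This bounds $(\ln f)^{(r)}(x)$ by a polynomial in $|x|$. Integration gives such bounds for the lower derivatives, and the first inequality follows. For the other two, write $(f^\theta)^{(j)}$ as $f^\theta$ times a polynomial in $(\ln f)',\dots,(\ln f)^{(j)}$. Then use $|e^s-e^t|\le e^{s\vee t}|s-t|$ and $\beta-r\le\beta\wedge1$. ∎

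**Lemma 8.** *For $g\in\mathcal G_\sigma$, $\Lambda,R\ge1$ and $j\ge1$, both*
$$\|g-K_\Lambda*g\|_\infty\quad\text{and}\quad\sup_{|x|\le R}\Big|g(x)-\sum_{|k|\le\Lambda(R+1)}g(k/\Lambda)K(\Lambda x-k)\Big|$$
*are at most $C_j\,\sigma^{-1}\big(e^{-\sigma^2\Lambda^2/4}+\Lambda^{-j}\big)$.*

*Proof.* Convolution with $K_\Lambda$ reproduces $e^{itx}$ for $|t|\le\Lambda$. By Poisson summation, so does the operator $u\mapsto\sum_{k\in\mathbb Z}u(k/\Lambda)K(\Lambda\cdot-k)$. Both operators are bounded in the supremum norm, uniformly in $\Lambda$. By Fourier inversion, their errors on $g$ are at most
$$C\int_{|t|>\Lambda}|\hat g|\le C\sigma^{-1}e^{-\sigma^2\Lambda^2/4}.$$
The omitted terms of the series contribute at most $C_j\sigma^{-1}\Lambda^{-j}$, by (4). ∎

**Lemma 9.** *Fix $A>0$, and let $R\ge1$ and $\sigma$ be small. Let $g$ be a mixture of densities $\psi_\tau(\cdot-\mu)$ with $(\mu,\tau)$ in a compact set $\Theta\subset\mathbb R\times[\sigma,\infty)$. There is a mixture with parameters in $\Theta$ and at most $C_AR\,\sigma^{-1}|\ln\sigma|^{1/2}$ components that is within $\sigma^A$ of $g$ on $[-R,R]$.*

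*Proof.* Take $\Lambda=2\sqrt{(A+2)|\ln\sigma|}/\sigma$. By Carathéodory's theorem, some mixture of at most $2\Lambda(R+1)+2$ components with parameters in $\Theta$ agrees with $g$ at all points $k/\Lambda$ of $[-R-1,R+1]$. Apply Lemma 8 to both mixtures. ∎

## Appendix B. Entropy tools

*Proof of Proposition 1.* By Lemma 7 and the tail condition, the $\beta$-Hölder norm of $\sqrt f$ on $[j,j+1]$ is at most $Ce^{-j^2/4}$. The unit Hölder ball has supremum-norm entropy at most $C\epsilon^{-1/\beta}$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Cover the restrictions to $[j,j+1]$ at radius $\epsilon e^{-j^2/8}$. This gives a Hellinger covering of $\mathcal H$ with radius $C\epsilon$ and log-cardinality at most
$$C\sum_{j\in\mathbb Z}(e^{-j^2/8}/\epsilon)^{1/\beta}\le C\epsilon^{-1/\beta}.$$
A class covered by $e^{n\delta^2}$ Hellinger balls of radius $\delta\ge n^{-1/2}$ has minimax risk at most $C\delta^2$ (Birgé, 1983). Take $\delta$ to be a large multiple of $n^{-\beta/(2\beta+1)}$. ∎

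The next statement is the deviation form of Theorem 6.8 in Massart (2007).

**Lemma 10.** *Let $\mathcal F$ be a countable class with $P|u|^j\le j!\,\delta^2/2$ for all $u\in\mathcal F$ and $j\ge2$. Suppose that, for each $\epsilon>0$, it is covered by finitely many brackets $[u^-,u^+]$ with $P(u^+-u^-)^j\le j!\,\epsilon^2/2$ for all $j\ge2$. Let $e^{H(\epsilon)}$ be the least number of such brackets. There is an absolute constant $C$ such that, for $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{u\in\mathcal F}(P_n-P)u\le C\Big[\frac1{\sqrt n}\int_0^\delta\sqrt{H(\epsilon)\wedge n}\;d\epsilon+\frac{(1+\delta)H(\delta)}n+\delta\sqrt{\frac xn}+\frac xn\Big].$$
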